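\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cx}{cx}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Size of Coresets for Support Vector Machines in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Size of Coresets for Support Vector Machines}
\institute{}
\maketitle

\begin{abstract}
We determine how small a relative-error coreset for the Support Vector Machine (SVM) can be in every fixed dimension $d\ge2$. For $n$ points in the unit ball, with weight $\lambda$ on the hinge loss and at least $1/\lambda$ points of each label, the worst-case size of the smallest $\eps$-coreset is
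\[
\min\Big\{n,\ (\lambda n)^{\frac{d-1}{d+1}}\,\eps^{-\frac{2d}{d+3}}\Big\},
\]
up to a factor $O(\log^{d/(d+3)}(1/\eps))$. The dependence on $n$ and $\lambda$ is tight up to a constant, and the lower bound holds in bits for arbitrary summaries. The upper bound rests on a low-rank approximation theorem for the matrix of hinge losses. We also find the worst-case total sensitivity in all dimensions, up to an absolute constant. For the Gaussian kernel, we show that the optimal exponent of $\lambda n$ is $d/(d+2)$.
\end{abstract}

\section{Introduction}
A coreset replaces a training set by a few weighted points on which every candidate model has nearly the same objective value. Any solver can be run on it, and coresets of separate parts of the data can be merged. The basic question is how many points are needed.

Tukan, Baykal, Feldman and Rus~\cite{tukan} studied this question for the soft-margin SVM. They gave a data-dependent upper bound by sampling points according to their \emph{sensitivities}. They also gave an instance, in dimension about $\log n$, whose total sensitivity is nearly $\lambda n$, and they conjectured that their construction extends to other kernels. Their setting of interest is $n\gg d$. There the known upper and lower bounds are polynomially far apart. In the plane, for instance, the exponent of $\lambda n$ was only known to lie between $1/5$ and $2/3$.

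This paper determines the exponents of both $\lambda n$ and $1/\eps$. The answer has a geometric meaning. The regularizer lets a classifier isolate about $(\lambda n)^{(d-1)/(d+1)}$ caps of the data, and describing one cap to accuracy $\eps$ takes about $\eps^{-2d/(d+3)}$ points. The difficulty is to show that no data set is worse. In general the relevant caps have very different shapes and overlap heavily, so they cannot be treated one at a time.

\subsection{Our Contributions}
Let $\kappa=1+\lambda UR/\sqrt{\opt}$, where $U$ is the total weight of the data, $R$ is its radius and $\opt$ is the optimal SVM value. In the setting of the abstract, $\kappa\le2\lambda n$. We prove the following.
\begin{enumerate}
\item A lower bound of order $\min\{n,(\lambda n)^{(d-1)/(d+1)}\eps^{-2d/(d+3)}\}$, both for coresets and for arbitrary summaries (Theorem~\ref{thm:lower}).
\item An upper bound of order $\kappa^{(d-1)/(d+1)}(\eps^{-2}\log(1/\eps))^{d/(d+3)}$ for every weighted data set (Theorem~\ref{thm:upper}). This is the main result.
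\item A tight bound $O(\kappa^{(d-1)/(d+1)})$ on the total sensitivity, with a constant independent of $d$ (Lemma~\ref{lem:sens}).
\item Coresets for the Gaussian kernel with the optimal exponent of $\lambda n$ (Theorem~\ref{thm:kernel}).
\end{enumerate}

\section{Related Work}
\paragraph{Sampling.}
The coreset of~\cite{tukan} has size $O(d\eps^{-2}t\log t)$. Here $t$ is $O(k)$ plus $O(\lambda/\sqrt{\opt})$ times the sum of distances to the centers of a $k$-clustering. A grid clustering and the best choice of $k$ give $t=O(\kappa^{d/(d+1)})$ in fixed dimension. Curtin et al.~\cite{curtin} analyze uniform sampling, whose size is nearly linear in $\lambda n$. They also use points on a circle to prove a lower bound with exponent about $1/5$. Dimension-free sampling bounds were introduced in~\cite{ap} and made optimal in~\cite{amop}. Another line of work assumes that the data are far from separable~\cite{mssw,mmr}. All these sample sizes grow at least as $\eps^{-2}$.

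\paragraph{Additive error.}
Andoni et al.~\cite{andoni} studied sketches of the average hinge loss with additive error $\eps$ for queries of bounded norm. Li, Lin and Woodruff~\cite{llw} showed that the right size in fixed dimension is $\widetilde\Theta(\eps^{-2d/(d+3)})$. That exponent comes from the approximation of zonoids by zonotopes~\cite{bl,blm,mat96,siegel}; see~\cite{li,rr} for recent developments. For relative error these results must be applied at accuracy $\eps/\kappa$, which gives size $(\kappa/\eps)^{2d/(d+3)}$. The analogous passage from additive to relative error for range counting is studied in~\cite{hs}.

\paragraph{Techniques.}
Repeated partial coloring was applied to zonoids by Matou\v{s}ek~\cite{mat96}. Our Lemma~\ref{lem:rect}(b) is a one-scale version of an approximation used by Siegel~\cite{siegel}. Our sensitivity bound adapts Dudley's approximation of convex bodies~\cite{dudley}, and the exponent $(d-1)/(d+1)$ is familiar from cap coverings~\cite{barany}. Lemma~\ref{lem:cells} is a variant of the counting of Macbeath regions by Arya et al.~\cite{aafm}, whose use of volume products also guides the proof of Lemma~\ref{lem:core}. The new step is Lemma~\ref{lem:core} itself, which covers the data and the queries at the same time.

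\section{Problem Definition}
Let $\PP=(P,u)$ be a finite set of labeled points $p=(x,y)\in\R^d\times\{\pm1\}$ with positive weights of total $U$. We write $|\cdot|$ for the Euclidean norm, $\BB$ for the unit ball, and $t_+=\max\{t,0\}$.

\begin{definition}[SVM objective]
For $\lambda\in(0,1]$, $w\in\R^d$ and $b\in\R$, let
\[
F(\PP,w,b)=\tfrac12|w|^2+\lambda\sum_{p=(x,y)\in P}u(p)\,\big(1-y(\ip{w}{x}+b)\big)_+ ,
\]
and let $\opt=\min_{w,b}F(\PP,w,b)$.
\end{definition}

\begin{definition}[$\eps$-coreset]
A weighted subset $\CS=(S,v)$, with $S\subseteq P$ and $v\ge0$, is an $\eps$-coreset if $|F(\CS,w,b)-F(\PP,w,b)|\le\eps F(\PP,w,b)$ for all $w,b$.
\end{definition}

This is the problem of~\cite{tukan}, including the unregularized bias. That paper spreads the regularizer over the points. The distinction does not affect Theorems~\ref{thm:lower} and~\ref{thm:upper}: the regularizer cancels in our lower bound, and our construction preserves the total weight.

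We assume that both labels occur, so that $\opt>0$. (With one label, $w$ can be scaled toward $0$, and every point on a circle is needed.) If the points lie in a ball of radius $R$, put
\[
\kappa=1+\frac{\lambda UR}{\sqrt{\opt}},\qquad K=\kappa^{\frac{d-1}{d+1}} .
\]
Any larger value of $\kappa$ may be used instead.

Call a multiset of $n$ unit-weight points in $\BB$ \emph{standard} if each label occurs at least $1/\lambda$ times. For $\lambda=1$ this only says that both labels occur. Pairing points of opposite labels gives $F\ge\frac12|w|^2+(2-2|w|)_+\ge\frac12$. Hence standard data have $\kappa\le2\lambda n$.

Unless stated otherwise, $d\ge2$, and the constants $c,C$ and those hidden in $O$, $\Omega$, $\lesssim$ and $\asymp$ depend only on $d$.

\section{Method}
We treat the two labels separately. Translate and scale the data into $\BB$. Let $x_1,\dots,x_m$ be the points of one label, with weights $u_i$ normalized to sum to $1$. For an affine function $\theta$ on $\R^d$, define
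\[
G_u(\theta)=\sum_i u_i\,\theta(x_i)_+ +\frac{|\nabla\theta|}{\kappa},
\qquad
a_\theta=\big(u_i\,\theta(x_i)_+\big)_{i\le m}\in\R^m .
\]
By Lemma~\ref{lem:reduce} below, it suffices to preserve $G_u$. Since $G_u$ is positively homogeneous, we need only the queries in the compact set
\[
\Theta=\Big\{\theta:\ G_u(\theta)\le1,\ \max_{\BB}\theta\ge0\Big\}.
\]

Algorithm~\ref{alg} repeatedly finds a subspace $V$ of small dimension that is close to every loss vector $a_\theta$. It then changes the weights in a direction orthogonal to $V$, so that a quarter of them vanish. Only \emph{light} points, those of small weight and small sensitivity (Sec.~\ref{sec:upper}), are changed.

\begin{algorithm}[htb]
\DontPrintSemicolon
\caption{\textsc{Reduce}$(x,u,\kappa,\eps)$}\label{alg}
\KwIn{Points $x_i\in\BB$ of one label, normalized weights $u$, and $\kappa,\eps$}
\KwOut{New weights with at most $m_0$ nonzero entries}
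$m_0\gets CK(\eps^{-2}\log(1/\eps))^{d/(d+3)}$\;
\While{the number $m$ of points exceeds $m_0$}{
 $\Sigma\gets$ a minimizer of $\max_{\theta\in\Theta}a_\theta^{\top}\Sigma a_\theta$ subject to $0\preceq\Sigma\preceq I$, $\tr\Sigma\ge0.99m$\;
 $V\gets$ the span of $u$, the eigenvectors of $\Sigma$ with eigenvalue below $1/2$, and the coordinate vectors of the points that are not light\;
 $\chi\gets$ a vector in $V^\perp\cap[-1,1]^m$ as in Lemma~\ref{lem:step}\;
 $u_i\gets(1+\chi_i)u_i$ for all $i$, and delete the points of weight $0$\;
}
\Return $u$\;
\end{algorithm}

\subsection{Computational Complexity}
The set $\Theta$ can be replaced by a net of $m^{O(d)}$ queries. An iteration then consists of convex programs of polynomial size and the partial coloring algorithm of~\cite{lm}. The geometric decompositions used below occur only in the analysis. We do not optimize the running time or track numerical precision, as our theorems concern size. Corollary~\ref{cor:sample} gives a simpler sampling method with the same exponent of $\kappa$.

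\section{Analysis}\label{sec:analysis}
We state the lower bound first, and then the steps that lead to the upper bound. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Preliminaries}
\begin{lemma}\label{lem:reduce}
Suppose that for each label we have weights $v\ge0$ with $|G_v(\theta)-G_u(\theta)|\le\frac\eps2G_u(\theta)$ for all affine $\theta$. After the normalization is undone, these weights form an $\eps$-coreset.
\end{lemma}

\begin{definition}[Sensitivity]
The sensitivity of $x_i$ is $s_i=\sup_\theta u_i\theta(x_i)_+/G_u(\theta)$, where $\theta$ ranges over affine functions with $G_u(\theta)>0$.
\end{definition}
Thus $s_i=\max\{u_i\theta(x_i):G_u(\theta)\le1\}$, which is a second-order cone program.

\subsection{Lower Bound}
\begin{theorem}\label{thm:lower}
Let $\eps\le c$ and $\lambda n\ge C$. There is a standard data set of $n$ points in $\R^d$ for which every $\eps$-coreset has size
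\[
\Omega\Big(\min\Big\{n,\ (\lambda n)^{\frac{d-1}{d+1}}\eps^{-\frac{2d}{d+3}}\Big\}\Big).
\]
In the worst case over standard data, the same number of bits is needed by any summary that determines all values of $F$ within a factor $1\pm\eps$.
\end{theorem}

\subsection{Upper Bound}\label{sec:upper}
\begin{lemma}\label{lem:sens}
There is an absolute constant $C_0\ge1$ such that $\sum_is_i\le C_0K$ for all $d\ge2$, all $\kappa\ge1$ and all weighted sets in $\BB$. For all such $d$ and $\kappa$, some weighted set has $\sum_is_i\ge K/6$.
\end{lemma}

\begin{corollary}\label{cor:sample}
Sampling $O(d\eps^{-2}K\log 2K)$ points of each label, with probabilities proportional to $s_i+u_i$, gives an $\eps$-coreset with probability at least $0.8$. The hidden constant is absolute.
\end{corollary}

Put $W=1000\,C_0K$, and call $x_i$ \emph{light} if $u_i\le1000/m$ and $s_i\le W/m$. By Markov's inequality, at most $m/500$ points are not light.

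On the light points, $a_\theta$ has squared norm $O(K/m)$. This is the variance that limits sampling. The next lemma says that discarding a few directions reduces it by a further factor $(K/m)^{3/d}$.

\begin{lemma}\label{lem:width}
There is a matrix $0\preceq\Sigma\preceq I$ with $\tr\Sigma\ge0.99m$ such that $a_\theta^\top\Sigma a_\theta\lesssim(K/m)^{(d+3)/d}$ for all $\theta\in\Theta$.
\end{lemma}

To prove it, we fix a distribution on queries and cover both the points and the queries by ellipsoids, at a sequence of scales. Each ellipsoid that we use costs rank, and we cannot afford all of them. However, convexity allows only few ellipsoids of small volume, on either side. Polarity, in turn, lets a large ellipsoid of queries interact with only few large ellipsoids of points. Together these facts give the required rank.

\begin{lemma}\label{lem:step}
If $m\ge CK$, there is $\chi\in V^\perp\cap[-1,1]^m$, with at least $m/4$ entries equal to $-1$, such that
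\[
|\ip{\chi}{a_\theta}|\lesssim(K/m)^{\frac{d+3}{2d}}\sqrt{\log(m/K)}\qquad\text{for all }\theta\in\Theta .
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
For every weighted data set in $\R^d$ with both labels, every $\lambda\in(0,1]$ and every $\eps\in(0,1/2)$, running Algorithm~\ref{alg} on each label gives an $\eps$-coreset of size
\[
O\bigg(\kappa^{\frac{d-1}{d+1}}\Big(\frac{\log(1/\eps)}{\eps^2}\Big)^{\frac{d}{d+3}}\bigg).
\]
\end{theorem}

\subsection{The Gaussian Kernel}
Let $\mathcal H$ be the reproducing kernel Hilbert space of $e^{-|x-x'|^2/2}$. The kernel SVM replaces $\ip wx$ by $f(x)$ and $|w|$ by $\|f\|_{\mathcal H}$, for $f\in\mathcal H$.

\begin{theorem}\label{thm:kernel}
Let $d\ge1$ and $\eps\in(0,1/2)$. Every standard data set in $\R^d$ has an $\eps$-coreset for the kernel SVM of size
$O\big((\lambda n)^{d/(d+2)}\eps^{-2}\log^{d+1}(\lambda n/\eps)\big)$.
For $\eps\le c$ and $\lambda n\ge C$, some standard data set needs $\Omega((\lambda n)^{d/(d+2)})$ points.
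\end{theorem}

\section{Results}
We report no experiments. Table~\ref{tab} compares the worst-case guarantees for standard data with $\lambda=1$, the value used in the experiments of~\cite{tukan}. For every sufficiently small constant $\eps$, the optimal size is $\Theta(n^{1/3})$ in the plane and $\Theta(\sqrt n)$ in three dimensions. Lemma~\ref{lem:sens} also explains the dimension of the hard instance in~\cite{tukan}: the worst-case total sensitivity is of order $\kappa$ exactly when $d=\Omega(\log\kappa)$.

\begin{table}[htb]
\centering
\caption{Coreset size for $\lambda=1$ and fixed $d$. Logarithmic factors and the trivial bound $n$ are omitted.}\label{tab}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lll}
\toprule
 & dimension $d$ & $d=2$\\
\midrule
Sampling~\cite{tukan}, best number of clusters & $n^{d/(d+1)}\eps^{-2}$ & $n^{2/3}\eps^{-2}$\\
Via additive error~\cite{llw,siegel} & $(n/\eps)^{2d/(d+3)}$ & $n^{4/5}\eps^{-4/5}$\\
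Theorems~\ref{thm:lower} and~\ref{thm:upper} (lower and upper) & $n^{(d-1)/(d+1)}\eps^{-2d/(d+3)}$ & $n^{1/3}\eps^{-4/5}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We have found the optimal size of SVM coresets in every fixed dimension, up to a factor $\log^{d/(d+3)}(1/\eps)$. That factor can be removed in the additive problem~\cite{siegel}, and we do not know whether it can be removed here. The constant in Theorem~\ref{thm:upper} grows quickly with $d$, so Corollary~\ref{cor:sample} is the more useful bound beyond small dimensions. For the Gaussian kernel, the optimal dependence on $\eps$ remains open.

\appendix
\section{Proofs of the Results in Section~\ref{sec:analysis}}\label{app:proofs}

\subsection{Cited Tools}
Besides John's theorem, the Santal\'o inequality and the minimax theorem, we use four known results.

\paragraph{Packing} (\cite{haussler}; \cite[Sec.~5.3]{matbook}).
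Suppose a set system has $O(t^d)$ traces on every $t$ points. Under any probability measure, a subfamily whose pairwise symmetric differences have measure above $\delta$ has $O(\delta^{-d})$ members. This applies to open halfspaces through the origin in $\R^{d+1}$.

\paragraph{Partial coloring} (\cite{lm}, with the tolerance tending to $0$).
Let $g_1,\dots,g_N\in\R^m$ and $c_1,\dots,c_N\ge0$ satisfy $\sum_je^{-c_j^2/16}\le m/16$. Then some $\chi\in[-1,1]^m$ has at least $m/2$ entries in $\{\pm1\}$ and satisfies $|\ip{\chi}{g_j}|\le c_j|g_j|$ for all $j$.

\paragraph{Barriers} (\cite{nn}; \cite[Ch.~4]{nest}).
Every convex body $D\subset\R^d$ has a self-concordant barrier $\Phi$ with parameter $1\le\nu=O(d)$. Its Hessian is positive definite. With $\|v\|_x^2=v^\top\nabla^2\Phi(x)v$ and $\nu'=\nu+2\sqrt\nu$, the following hold at every interior point $x$:
\begin{itemize}
\item[(B1)] If $\|v\|_x\le1$ then $x\pm v\in D$. If $x\pm v\in D$ then $\|v\|_x\le\nu'$.
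\item[(B2)] If $\|x'-x\|_x\le\frac12$, the norms $\|\cdot\|_x$ and $\|\cdot\|_{x'}$ agree within a factor $2$.
\item[(B3)] $|\ip{\nabla\Phi(x)}{v}|\le\sqrt\nu\,\|v\|_x$ for all $v$.
\end{itemize}

\paragraph{Sensitivity sampling} (\cite{fss}).
Let $g_i\ge0$ be functions of a query $\theta$. Let $q_i\ge\sup_\theta u_ig_i(\theta)/\sum_ju_jg_j(\theta)$ and $t=\sum_iq_i$. Suppose the ranges $\{i:u_ig_i(\theta)/q_i\ge r\}$ have VC dimension at most $D$. Then $O(\eps^{-2}tD\log2t)$ samples, drawn with probabilities $q_i/t$ and weighted to be unbiased, preserve $\sum_iu_ig_i(\theta)$ within $1\pm\eps$ for all $\theta$ with probability $0.9$. The constant is absolute.

\subsection{Proof of Lemma~\ref{lem:reduce}}
In the scaled coordinates, the hinge loss on label $y$ is $\theta_+$ for an affine $\theta$ with $|\nabla\theta|=R|w|$. If that label has weight $U_y$, it contributes an error of at most $\frac\eps2\lambda U_yG_u(\theta)$. Let $L=F-\frac12|w|^2$ be the loss term. The total error is at most
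\[
\frac\eps2\Big(L+\frac{\lambda UR}{\kappa}|w|\Big)\le\frac\eps2\big(L+\sqrt{\opt}\,|w|\big)\le\frac\eps2\Big(F+\frac{\opt}2\Big)\le\eps F.\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:lower}}
Write $g=(g',g_d)$ for the points of the grid $\{0,\dots,q-1\}^d$. Let $\Lambda(s)=(\frac14-|s|)_+$, the second difference of $s_+$ with step $\frac14$.

\begin{lemma}\label{lem:fourier}
For a real vector $\sigma$ indexed by the grid, let
\[
T(\xi,t)=\sum_g\sigma_g\,\Lambda(g_d+\ip{\xi}{g'}-t).
\]
Then $|T(\xi,t)|\gtrsim|\sigma|/\sqrt q$ for some $\xi\in[0,1]^{d-1}$ and $t\in[-\frac14,dq-\frac14]$.
\end{lemma}
\begin{proof}
The function $\hat\sigma(\zeta)=\sum_g\sigma_ge^{-2\pi i\ip{g}{\zeta}}$ is $\mathbb Z^d$-periodic. Also $\hat\Lambda(s)=(\sin(\pi s/4)/(\pi s))^2$ is bounded below on $[1,2]$. Plancherel's theorem in $t$ gives
\[
\int_{[0,1]^{d-1}}\!\int_\R T^2\,dt\,d\xi\gtrsim\int_1^2\!\!\int_{[0,1]^{d-1}}|\hat\sigma(s\xi,s)|^2d\xi\,ds\gtrsim\int_{[0,1]^{d-1}\times[1,2]}|\hat\sigma|^2=|\sigma|^2 .
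\]
The lemma follows because $T$ vanishes for $t$ outside the stated interval.\qed
\end{proof}

\paragraph{The data.}
Put $\ell=(\lambda n)^{-1/(d+1)}$. Choose $N\asymp\ell^{-(d-1)}$ unit vectors at pairwise distance at least $C_1\ell$, where $C_1$ is a large constant. For each such vector $e$, take orthonormal coordinates $(x',x_d)$ with last axis $e$. The \emph{cluster} of $e$ consists of the $q^d$ locations
\[
\big(\ell g'/q,\ \tfrac12+\ell^2g_d/q\big).
\]
Here $q$ is the largest integer with $q\le c_1\eps^{-2/(d+3)}$ and $2Nq^d\le n$, for a small constant $c_1$. The hypotheses ensure that $q\ge1$ and that all locations lie in $\BB$.

Place $\rho=\lfloor n/(2Nq^d)\rfloor$ positive points at each location. Place the remaining points at the origin, exactly $\lceil1/\lambda\rceil$ of them negative. This data set is standard, and
\begin{equation}\label{eq:scale}
\lambda\rho q^d\ell^2\asymp\lambda n\ell^2/N\asymp1 .
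\end{equation}

\paragraph{The queries.}
Fix $e$. For $\xi\in[0,1]^{d-1}$ and $t\in[-1,dq]$, choose $(w,b)$ so that $1-\ip wx-b$ equals
\[
\theta(x)=x_d-\tfrac12+\ell\ip{\xi}{x'}-\ell^2t/q .
\]
On the cluster of $e$ we have $\theta=(\ell^2/q)(g_d+\ip\xi{g'}-t)$.

On the cluster of a unit vector at distance $r\ge C_1\ell$ from $e$, we have $x_d-\frac12\le-r^2/4+O(\ell r+\ell^2)$ and $|x'|\le r+O(\ell)$. So $\theta<0$ there. At the origin $\theta\in[-1,0)$. Positive points there have no loss, and negative ones have loss $2-\theta(0)\le3$, which is affine in $t$. With \eqref{eq:scale}, it follows that $F\lesssim1$ on all these queries.

\paragraph{Coresets.}
Suppose an $\eps$-coreset has fewer than $Nq^d/2$ points. Then it misses half the locations of some cluster. Let $\sigma_g$ be the original weight minus the coreset weight at location $g$ of that cluster, so that $|\sigma|\gtrsim\rho q^{d/2}$.

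The second difference in $t$ of $F(\PP,\cdot)-F(\CS,\cdot)$, with step $\frac14$, is exactly $\lambda(\ell^2/q)T(\xi,t)$. By Lemma~\ref{lem:fourier} and \eqref{eq:scale},
\[
\eps\gtrsim\lambda\,\frac{\ell^2}{q}\cdot\frac{\rho q^{d/2}}{\sqrt q}\asymp q^{-(d+3)/2}.
\]
This is false if $c_1$ is small. So the size is at least $Nq^d/2$, which is the claimed bound.

\paragraph{Arbitrary summaries.}
By the Gilbert--Varshamov bound, there are $2^{\Omega(Nq^d)}$ sets of locations, any two of which differ in at least a quarter of all locations. For each set, form a standard data set by moving the points at all other locations to the origin.

Any two of these data sets differ, on some cluster, by a vector $\sigma$ with $|\sigma|\gtrsim\rho q^{d/2}$. The same calculation gives a query on which their objectives satisfy $|F-F'|>\eps(F+F')$. Hence they need different summaries.\qed

\subsection{Proofs of Lemma~\ref{lem:sens} and Corollary~\ref{cor:sample}}
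For each $i$, fix any $\theta_i$ with $\theta_i(x_i)>0$, and let $r_i=u_i\theta_i(x_i)/G_u(\theta_i)$. It suffices to bound $\sum_ir_i$. All constants in this proof are absolute.

If $\theta_i$ is constant, then $r_i=u_i$. Otherwise normalize it so that $n_i=\nabla\theta_i$ is a unit vector, and put $h_i=\theta_i(x_i)$. If $h_i\ge4$, then $\theta_i\ge h_i/2$ on $\BB$, so $r_i\le2u_i$. Also $r_i\le\kappa u_ih_i$. Hence the indices with $h_i<h_*:=576\,\kappa^{-2/(d+1)}$ contribute at most $576K$.

It remains to treat the indices with $h_i\in[h,2h)$, where $h=2^th_*<4$ and $t\ge0$ is an integer. The ray from $x_i$ in direction $n_i$ meets the sphere of radius $2$ at a point $z_i=x_i+\tau_in_i$ with $\tau_i\ge1$. That sphere is covered by at most $N=(24/\sqrt h)^{d-1}$ balls of radius $\sqrt h$. Group the indices by a ball containing $z_i$. Order each group by the distance of $x_i$ from the center $z$ of its ball.

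Suppose $|x_j-z|\le|x_i-z|$, and let $v=x_j-x_i$. Then
\[
|v|^2\le2\ip{v}{z-x_i}=2\tau_i\ip{v}{n_i}+2\ip{v}{z-z_i}\le2\tau_i\ip v{n_i}+|v|^2+h .
\]
So $\ip v{n_i}\ge-h/2$ and $\theta_i(x_j)\ge h/2$. If $U_i$ is the weight of the group up to and including $i$, this gives
\[
r_i\le\frac{4u_i}{U_i+2/(\kappa h)} .
\]
Comparing with an integral, a group of weight $U'$ contributes at most $4\ln(1+\kappa hU'/2)$. By concavity, all groups together contribute at most $4N\ln(1+\kappa h/(2N))$.

Put $\zeta=2^{t(d-1)/2}\ge2^{t/2}$. Then $N=K/\zeta$ and $\kappa h\le576K\zeta^2$. The last bound is therefore at most $4K\zeta^{-1}\ln(1+288\zeta^3)=O(K2^{-t/4})$. Summing over $t$ proves the upper bound.

For tightness, let $\ell=\kappa^{-1/(d+1)}$. Give equal weights to $\lfloor K\rfloor$ unit vectors at pairwise distance at least $\ell$. They exist because a ball of radius $\ell$ contains at most a fraction $\ell^{d-1}=1/K$ of the unit sphere. Since $\kappa\ell^2=K$, the query $\ip{x_i}{x}-1+\ell^2/2$ shows that $s_i\ge1/3$. This proves Lemma~\ref{lem:sens}.

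For the corollary, apply sensitivity sampling to $g_i(\theta)=\theta(x_i)_++|\nabla\theta|/\kappa$ with $q_i=s_i+u_i$. Each range is a union of two halfspaces in the variables $(x_i,q_i/u_i)$, so the VC dimension is $O(d)$. The query $\theta\equiv1$ shows that the sampled weights $v$ sum to $1\pm\eps$. Hence $|G_v-G_u|\le2\eps G_u$. Rescale $\eps$ and apply Lemma~\ref{lem:reduce}.\qed

\subsection{Low-Rank Approximation of Hinge Matrices}
Let $X$ and $Z$ be finite sets with measures $\mu$ and $\pi$. For a matrix $H$ on $X\times Z$, let $\cx(H)$ be the least $a\ge0$ such that
\[
\min_{\operatorname{rank}H'\le r}\|H-H'\|_{L^2(\mu\times\pi)}^2\le a^{\frac{d+3}d}(r+1)^{-\frac3d}\qquad\text{for all integers }r\ge0 .
\]
A \emph{rectangle} is a set $X_1\times Z_1\subseteq X\times Z$. Restricting $H$ to a rectangle, with zeros elsewhere, does not increase $\cx(H)$.

\begin{lemma}\label{lem:rect}
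(a) If the matrices $H_j$ are supported on pairwise disjoint rectangles, then $\cx(\sum_jH_j)\le\sum_j\cx(H_j)$.

(b) If $B$ is a matrix on $X_1\times Z_1$ with rank at most $d+1$ and entries in $[-\omega,\omega]$, then $\cx(B_+)\lesssim(\omega^2\mu(X_1)\pi(Z_1))^{d/(d+3)}$.
\end{lemma}
\begin{proof}
(a) Let $a_j=\cx(H_j)$, ignoring terms with $a_j=0$, and let $a=\sum_ja_j$. Approximate $H_j$ within its rectangle using rank $\lceil(r+1)a_j/a\rceil-1$. These ranks sum to at most $r$. The squared errors add, and their sum is at most $\sum_ja_j(a/(r+1))^{3/d}$.

(b) By John's theorem, $B(x,z)=\ip{\alpha_x}{\beta_z}$ for vectors in $\R^{d+1}$ with $|\alpha_x|\le1$ and $|\beta_z|\lesssim\omega$. Ignore columns with $\beta_z=0$. Consider the average of the uniform measure on the unit sphere and the distribution of $\alpha_x$ under $\mu/\mu(X_1)$. For this measure, choose a maximal $\delta$-separated family among the halfspaces $\{\alpha:\ip\alpha{\beta_z}>0\}$. It has $O(\delta^{-d})$ members.

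Each $z$ has a representative $\bar z$ within distance $\delta$. Approximate $B(x,z)_+$ by $B(x,z)\mathbf 1[B(x,\bar z)>0]$. This matrix has rank $O(\delta^{-d})$.

In column $z$, an error occurs only if $\alpha_x$ lies in exactly one of the two halfspaces. Such $x$ have measure at most $2\delta\mu(X_1)$. The angle between $\beta_z$ and $\beta_{\bar z}$ is $O(\delta)$, so $|B(x,z)|\lesssim\omega\delta$ for these $x$. The squared error is thus $O(\delta^3\omega^2\mu(X_1)\pi(Z_1))$. Take $\delta\asymp r^{-1/d}$ for large $r$, and use the zero matrix for $r\lesssim1$.\qed
\end{proof}

For an ellipsoid $E$, let $tE$ be its dilate by $t$ about its center. Let $\Omega=[-2,2]^d$.

\begin{lemma}\label{lem:cells}
Let $X\subset\R^d$, and let $\Omega\supseteq D_0\supseteq D_1\supseteq\cdots$ be convex bodies with $X+h_k\BB\subseteq D_k$, where $h_k>0$. There are families $\EE_k$ of ellipsoids, each covering $X$, such that:
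\begin{itemize}
\item[(a)] $2E\subseteq D_k$ for every $E\in\EE_k$.
\item[(b)] For $j\le k$, each $E\in\EE_k$ meets $O(1)$ members of $\EE_j$, and $E\subseteq CE'$ for each such member $E'$.
\item[(c)] $\sum_{E\in\EE_k}1/\vol E\lesssim h_k^{-d}$ and $|\EE_k|\lesssim h_k^{-(d-1)/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
Take a barrier $\Phi_k$ for $D_k$. Let $E_k(x,r)$ be the ball of radius $r$ about $x$ in its local norm at $x$, and put $\rho=1/(20\nu')$. Choose a maximal set of centers $x\in X$ whose \emph{cores} $E_k(x,\rho/5)$ are disjoint. Let $\EE_k$ consist of the ellipsoids $E_k(x,\rho)$. By (B2), two points with intersecting cores have norms within a factor $4$. So $\EE_k$ covers $X$ by maximality. Part (a) follows from (B1).

For (b), both halves of (B1) and $D_k\subseteq D_j$ give $E=E_k(x,\rho)\subseteq E_j(x,1/20)$. Suppose $E'=E_j(x',\rho)$ meets $E$. Then the level-$j$ norms at $x$ and $x'$ agree within a factor $4$, so $E\subseteq E_j(x',1)$. Moreover, the core of $E'$ lies in $E_j(x,1)$ and fills a constant fraction of it. Since cores are disjoint, there are $O(1)$ such $E'$.

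For (c), consider the centers at distance at least $h$ from $\partial D_k$. On their cores, (B1)--(B3) give $|\nabla\Phi_k|\lesssim1/h$. On the core of $E$, (B2) gives $\det\nabla^2\Phi_k\asymp(\vol E)^{-2}$. So $\nabla\Phi_k$ maps that core onto a set of volume $\asymp1/\vol E$. As $\nabla\Phi_k$ is injective, these ellipsoids satisfy $\sum1/\vol E\lesssim h^{-d}$. Taking $h=h_k$ proves the first bound.

Now consider the centers whose distance from $\partial D_k$ is in $[h,2h)$. Distance to the boundary is concave on $D_k$, and cores are symmetric, so these cores lie within $4h$ of $\partial D_k$. Hence $\sum\vol E\lesssim h$ over these centers. By Cauchy--Schwarz, there are $O(h^{-(d-1)/2})$ of them. Sum over $h=h_k,2h_k,4h_k,\dots$\qed
\end{proof}

Given these families, a \emph{cell of level $k$} is a class of points of $X$ that belong to the same members of $\EE_0\cup\dots\cup\EE_k$. Each level refines the previous one. For each cell $Q$ of level $k$, fix $E_Q\in\EE_k$ containing $Q$.

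By (b), a member of $\EE_k$ meets $O(k+1)$ of these ellipsoids. That many quadrics have $O(J_k)$ sign patterns, where $J_k=(k+1)^d$. So each member of $\EE_k$ contains $O(J_k)$ cells. Summing over the cells of level $k$, we get
\begin{equation}\label{eq:cells}
\sum_Q\mathbf 1_{E_Q}\lesssim J_k\quad\text{on }\R^d,\qquad\qquad\sum_Q\frac1{\vol E_Q}\lesssim J_kh_k^{-d}.
\end{equation}

\begin{lemma}\label{lem:core}
Let $B(x,z)=\gamma\ip{(x,1)}{A(z,1)}$, where $\gamma>0$ and $A$ is a signed permutation matrix of order $d+1$. Let $X,Z\subset[-1,1]^d$ be finite multisets with measures $\mu,\pi$ of mass at most $1$. Suppose that, for some $W>0$,
\[
B\le W\ \text{ on }X\times Z,\qquad\qquad\int B(x,z)_+\,d\mu(x)\le1\ \text{ for all }z\in Z .
\]
Then for every $\eta\in(0,1)$ there is $X'\subseteq X$ with $\mu(X\setminus X')\le\eta$ and
\[
\cx\big(B_+|_{X'\times Z}\big)\lesssim\big(W^2(\gamma/\eta)^{d-1}\big)^{\frac1{d+3}} .
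\]
\end{lemma}
\begin{proof}
Put $L=2(d+1)\gamma$. On $\Omega\times\Omega$, the function $B$ is $L$-Lipschitz in each variable. Since $B\le L$ on $X\times Z$, we may assume $W\le L$. For $k\ge0$, set
\[
\omega_k=2^{-k}W,\qquad h_k=\omega_k/L\le1,\qquad\tau_k=2(k+1)^2/\eta .
\]

\emph{Step 1: cells of queries.} The convex bodies
\[
D_k^*=\Big\{z\in\Omega:\ \max_{x\in X}B(x,z)\le2W,\ \int(B(x,z)-\omega_k)_+\,d\mu(x)\le1\Big\}
\]
decrease with $k$ and contain $Z+h_k\BB$. Lemma~\ref{lem:cells} gives cells $Q^*$ of $Z$ at every level. Let $\pi_k$ be the measure that spreads the mass $\pi(Q^*)$ uniformly over $2E_{Q^*}$, for each cell of level $k$. It is supported in $D_k^*$.

\emph{Step 2: cells of points.} Let $X'$ be the set of $x\in X$ with $\int(B(x,z)-\omega_k)_+\,d\pi_k(z)\le\tau_k$ for all $k$. The left side has $\mu$-integral at most $1$. So $\mu(X\setminus X')\le\sum_k1/\tau_k\le\eta$. The convex bodies
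\[
D_k=\Big\{x\in\Omega:\ \max_{z\in D_0^*}B(x,z)\le3W,\ \int(B(x,z)-2\omega_j)_+\,d\pi_j(z)\le\tau_j\ \ \forall j\le k\Big\}
\]
decrease with $k$ and contain $X'+h_k\BB$. Lemma~\ref{lem:cells} gives cells $Q$ of $X'$ at every level.

\emph{Step 3: a stopping rule.} Call a pair $(Q,Q^*)$ of cells of the same level \emph{live} if $B>0$ somewhere on $Q\times Q^*$. Let $N(Q,Q^*)$ be the maximum of $|B|$ on $E_Q\times E_{Q^*}$. Every live pair satisfies
\begin{equation}\label{eq:avg}
\text{the average of $B_+$ over }2E_Q\times2E_{Q^*}\ \ge\ c_0\,N(Q,Q^*),
\end{equation}
where $c_0>0$ depends only on $d$.

To see this, map both ellipsoids to $\BB$. The biaffine functions with $\max|B|=1$ and $\max B\ge0$ on $\BB\times\BB$ form a compact set. On that set the average is continuous. It is also positive, because a biaffine function is harmonic and so cannot have an interior maximum $0$ unless it vanishes identically.

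A live pair of level $k$ \emph{stops} if $N(Q,Q^*)\ge3\omega_k/c_0$ and no pair containing it at an earlier level has stopped. The stopped pairs are disjoint. They cover all positive entries of $B$ on $X'\times Z$, since $\omega_k\to0$.

A pair that stops at level $k$ has
\begin{equation}\label{eq:N}
N(Q,Q^*)\lesssim\omega_k .
\end{equation}
For $k=0$ this follows from \eqref{eq:avg}, as $B\le3W$ on $D_0\times D_0^*$. For $k\ge1$, the parent pair is live and did not stop, so its value of $N$ is below $6\omega_k/c_0$. By Lemma~\ref{lem:cells}(b), the ellipsoids $E_Q$ and $E_{Q^*}$ lie in the $C$-dilates of their parents' ellipsoids. This dilation increases $\max|B|$ by a factor of at most $C^2$, which proves \eqref{eq:N}.

By \eqref{eq:avg}, a pair that stops at level $k$ has average of $(B-2\omega_k)_+$ at least $\omega_k$ over $2E_Q\times2E_{Q^*}$. Weighted by $\mu(Q)\pi(Q^*)$, these averages sum to at most $\tau_k$, because $2E_Q\subseteq D_k$. Therefore
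\begin{equation}\label{eq:mass1}
\sum_{(Q,Q^*)\text{ stops at level }k}\mu(Q)\pi(Q^*)\le\tau_k/\omega_k .
\end{equation}

\emph{Step 4: grouping the stopped pairs.} Fix a level $k$ and omit the subscript. Give each cell an \emph{index}:
\[
\iota(Q^*)=\frac{\vol E_{Q^*}}{h^d},\qquad\iota(Q)=\min\Big\{\frac{\vol E_Q}{h^d},\ \frac1{\mu(Q)}\Big\}.
\]
By \eqref{eq:cells} and $\mu(X)\le1$, at most $O(JM)$ cells have index below $2M$, for any $M>0$.

The \emph{owner} of a stopped pair is its cell of smaller index, with ties broken arbitrarily. The pairs with a given owner form a rectangle, and $|B|\lesssim\omega$ on it by \eqref{eq:N}.

We claim that the stopped pairs in which both indices are at least $M$ satisfy
\begin{equation}\label{eq:mass2}
\sum\mu(Q)\pi(Q^*)\lesssim Jh^{1-d}M^{-3}.
\end{equation}
Fix $Q^*$ with $\iota(Q^*)\ge M$. Let $\Gamma$ be the convex hull of the ellipsoids $E_Q$ over all $Q$ for which $(Q,Q^*)$ stops. By \eqref{eq:N}, $|\ip{(x,1)}{A(z,1)}|\lesssim h$ on $\Gamma\times E_{Q^*}$. The symmetric convex hulls of $\Gamma\times\{1\}$ and $A(E_{Q^*}\times\{1\})$ in $\R^{d+1}$ have volumes at least $\vol\Gamma/(d+1)$ and $\vol E_{Q^*}/(d+1)$. The first lies in $O(h)$ times the polar of the second. Santal\'o's inequality gives
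\[
\vol\Gamma\cdot\vol E_{Q^*}\lesssim h^{d+1},\qquad\text{so}\qquad\vol\Gamma\lesssim h/M .
\]
By \eqref{eq:c-overlap}, at most $O(Jh^{1-d}M^{-2})$ cells $Q$ with $\iota(Q)\ge M$ have $E_Q\subseteq\Gamma$, since \eqref{eq:cells} gives
\begin{equation}\label{eq:c-overlap}
\sum_{Q:\,E_Q\subseteq\Gamma}\vol E_Q\lesssim J\vol\Gamma .
\end{equation}
Each of these cells has $\mu(Q)\le1/M$. Multiplying by $\pi(Q^*)$ and summing proves \eqref{eq:mass2}.

\emph{Step 5: summation.} Consider the $O(JM)$ rectangles whose owners have index in $[M,2M)$. By Lemma~\ref{lem:rect}(b), H\"older's inequality, \eqref{eq:mass1} and \eqref{eq:mass2}, their values of $\cx$ sum to at most a constant times
\[
\Big((JM)^3\,\omega^{2d}\min\big\{\tau/\omega,\ Jh^{1-d}M^{-3}\big\}^d\Big)^{\frac1{d+3}} .
\]
Let $M$ range over all integer powers of $2$. Since $d\ge2$, this expression decays geometrically on both sides of the point $M^3=Jh^{1-d}\omega/\tau$. Using $h\asymp\omega/\gamma$, the sum over $M$ is at most a constant times
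\[
\big(J^4h^{1-d}(\tau/\omega)^{d-1}\omega^{2d}\big)^{\frac1{d+3}}\asymp\big(J_k^4\,\omega_k^2\,(\gamma\tau_k)^{d-1}\big)^{\frac1{d+3}} .
\]
The numbers $\omega_k$ decay geometrically, while $J_k$ and $\eta\tau_k$ grow polynomially. Summing over $k$ gives the claimed bound. The rectangles from all levels are disjoint, so Lemma~\ref{lem:rect}(a) completes the proof.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:width}}
Identify $\theta$ with its coefficient vector, so that $\theta(x)=\ip{(x,1)}{\theta}$. For $\theta\in\Theta$ we have $|\nabla\theta|\le\kappa$ and $-|\nabla\theta|\le\theta(0)\le1+|\nabla\theta|$. Hence $|\theta|_\infty\le2\kappa$. Each nonzero $\theta\in\Theta$ can be written as
\begin{equation}\label{eq:chart}
\theta=2^j\,t\,A(z,1),\qquad t\in[1,2),\quad z\in[-1,1]^d .
\end{equation}
Here $j\le j_0=\lfloor\log_22\kappa\rfloor$ is an integer, and $A$ is one of $2(d+1)$ fixed signed permutation matrices, one for each facet of the cube.

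Give each light point mass $\mu(i)=1/m$, and let $H(i,\theta)=mu_i\theta(x_i)$. For $\theta\in\Theta$ and light $i$,
\begin{equation}\label{eq:H}
H(i,\theta)\le W\qquad\text{and}\qquad\int H(\cdot,\theta)_+\,d\mu\le1 .
\end{equation}

Fix a finitely supported probability measure $\pi$ on $\Theta\setminus\{0\}$. Group the columns of $H$ by $(j,A)$. Group its rows by the integer $l\le9$ with $2^l\le mu_i<2^{l+1}$. Dividing rows and columns by factors in $[1,2)$ turns each block into a matrix as in Lemma~\ref{lem:core}, with $\gamma=2^{l+j}$. This preserves \eqref{eq:H} and changes $\cx$ by at most a constant factor.

Put $e=(9-l)+(j_0-j)\ge0$. There are $O(e+1)$ blocks with a given $e$, and they have $\gamma\lesssim2^{-e}\kappa$. Apply Lemma~\ref{lem:core} to each with $\eta=c(e+1)^{-3}$. For small $c$, at most $m/500$ rows are removed in total. Let $X'$ be the set of light points that are never removed. By Lemma~\ref{lem:rect}(a), the restriction of $H_+$ to these rows has
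\[
\cx\lesssim\sum_{e\ge0}(e+1)\Big(K^2\big(2^{-e}(e+1)^3\kappa\big)^{d-1}\Big)^{\frac1{d+3}}\lesssim\big(K^2\kappa^{d-1}\big)^{\frac1{d+3}}=K .
\]

Take an approximation of rank $\lfloor m/500\rfloor$. Let $V_\pi$ be spanned by its columns and the coordinate vectors outside $X'$. Then $\dim V_\pi\le3m/500$. The columns of $H_+$ are restrictions of the vectors $ma_\theta$, and rows have mass $1/m$. So
\[
\int\operatorname{dist}(a_\theta,V_\pi)^2\,d\pi(\theta)\lesssim\frac1m\,K^{\frac{d+3}d}m^{-\frac3d}=(K/m)^{\frac{d+3}d}.
\]

The projection onto $V_\pi^\perp$ lies in the compact convex set $\{0\preceq\Sigma\preceq I,\ \tr\Sigma\ge0.99m\}$. Since $\pi$ was arbitrary, the minimax theorem gives a single $\Sigma$ that works for any given finite subset of $\Theta$. By compactness, a single $\Sigma$ works for all of $\Theta$.\qed

\subsection{Proof of Lemma~\ref{lem:step}}
The following covering estimate keeps $\log\kappa$ out of the final bound.

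\begin{lemma}\label{lem:net}
For $\delta\in(0,1]$, the set $\Theta$ can be split into $O(K\delta^{-(d+1)})$ classes such that any $\theta,\theta'$ in one class satisfy
\[
\sum_{i\text{ light}}(a_\theta-a_{\theta'})_i^2\le2\delta W/m .
\]
\end{lemma}
\begin{proof}
Each $a_\theta$ has $\ell_1$ norm at most $1$. So it suffices that $H(i,\theta)_+$ vary by at most $\delta W$ on each class, for every light $i$. These functions are $O(1)$-Lipschitz in $\theta$. A grid of $O(\delta^{-(d+1)})$ cubes therefore handles the queries with $|\theta|_\infty\le2W$.

For the other queries, fix $(j,A)$ in \eqref{eq:chart}, where now $2^j>W$. Let $Z$ be the set of $z$ that occur. Write $H(i,\theta)=tf_i(z)$, where $f_i$ is affine and $O(2^j)$-Lipschitz, and $f_i\le W$ on $Z$. The body
\[
D=\{z\in\Omega:\ f_i(z)\le2W\text{ for all light }i\}
\]
contains $Z+h\BB$ for some $h\asymp2^{-j}W$. By Lemma~\ref{lem:cells}, $Z$ is covered by $O(h^{-(d-1)/2})$ ellipsoids $E$ with $2E\subseteq D$.

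If $f_i$ is positive somewhere on $E$, then $f_i\le2W$ on $2E$ forces $f_i$ to vary by at most $4W$ on $E$. Otherwise $(f_i)_+$ vanishes on $E$. It thus suffices to cover $E$ by $O(\delta^{-d})$ translates of $c\delta E$, and to cut the range of $t$ into $O(1/\delta)$ intervals. Finally,
$\sum_{j\le j_0}(2^j/W)^{(d-1)/2}\lesssim(\kappa/K)^{(d-1)/2}=K$.\qed
\end{proof}

The matrix $\Sigma$ in Algorithm~\ref{alg} has at most $m/50$ eigenvalues below $1/2$. Hence $\dim V\le m/50+m/500+1\le m/32$. Let $\Pi$ be the projection onto $V^\perp$. By Lemma~\ref{lem:width},
\[
|\Pi a_\theta|\le(2a_\theta^\top\Sigma a_\theta)^{1/2}\le\Delta:=C(K/m)^{\frac{d+3}{2d}}\qquad(\theta\in\Theta).
\]

The projection $\Pi$ kills the coordinates that are not light. So Lemma~\ref{lem:net}, with $\delta\asymp4^{-j}(K/m)^{3/d}$, gives for each $j\ge1$ a $2^{-j}\Delta$-net $\mathcal N_j$ inside $\{\Pi a_\theta:\theta\in\Theta\}$ of size at most $K(2^jm/K)^{O(1)}$. Put $\mathcal N_0=\{0\}$. Link each point of $\mathcal N_j$ to its nearest point of $\mathcal N_{j-1}$. These links are vectors of norm at most $2^{1-j}\Delta$. Stop at the first $j$ with $2^j\ge\sqrt m$.

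Apply the partial coloring theorem to a basis of $V$, with thresholds $0$, and to the links of level $j$, with thresholds $C'\sqrt{j+\log(m/K)}$. The basis contributes at most $m/32$ to the sum in its hypothesis. So do the links, if $C'$ is large. We obtain $\chi\in V^\perp\cap[-1,1]^m$ with
\[
|\ip\chi{a_\theta}|=|\ip{\chi}{\Pi a_\theta}|\le\Delta+\sum_{j\ge1}C'2^{1-j}\Delta\sqrt{j+\log(m/K)}\lesssim\Delta\sqrt{\log(m/K)} .
\]
The first term accounts for the distance to the finest net. One of $\pm\chi$ has at least $m/4$ entries equal to $-1$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Consider one iteration, with new weights $u_i'=(1+\chi_i)u_i$. They are nonnegative, and they sum to $1$ because $u\in V$. At most $3m/4$ of them are nonzero.

We have $G_{u'}(\theta)-G_u(\theta)=\ip\chi{a_\theta}$. This vanishes if $\theta<0$ on $\BB$. Every other nonzero $\theta$ has $G_u(\theta)>0$ and $\theta/G_u(\theta)\in\Theta$. Lemma~\ref{lem:step} therefore gives
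\[
|G_{u'}-G_u|\le\eps_mG_u,\qquad\text{where }\eps_m=C(K/m)^{\frac{d+3}{2d}}\sqrt{\log(m/K)} .
\]
The successive values of $m$ decrease geometrically and exceed $m_0$, so the numbers $\eps_m$ sum to $O(\eps_{m_0})$. This is at most $\eps/4$ if the constant in $m_0$ is large. The final weights then preserve the original $G_u$ within a factor $1\pm\eps/2$. Lemma~\ref{lem:reduce} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:kernel}}
\paragraph{Upper bound.}
Feature vectors have norm $1$, so $\opt\ge\frac12$ as before, and we take $\kappa=2\lambda n$. Queries now have the form $\theta=b+f$ with $f\in\mathcal H$. Define $G_u$ with $\|f\|$ in place of $|\nabla\theta|$. Lemma~\ref{lem:reduce} holds unchanged.

Differentiating the reproducing identity gives $|\nabla f|\le\|f\|$ and $\|\nabla^2f\|_{\mathrm{op}}\le\sqrt3\,\|f\|$. Therefore
\[
\theta(x)\ge\theta(x_i)+\ip{\nabla f(x_i)}{x-x_i}-\|f\|\,|x-x_i|^2,
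\]
with equality at $x_i$. The right side is an affine function of the point $(x,|x|^2)/\sqrt2$, which lies in the unit ball of $\R^{d+1}$. Its gradient has norm at most $5\|f\|$. So the sensitivity of $x_i$ is at most that of the lifted point in the linear problem with parameter $5\kappa$. By Lemma~\ref{lem:sens} in dimension $d+1$, the total sensitivity is $O(\kappa^{d/(d+2)})$.

The functions $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$. Let $\mathcal H_r$ be spanned by those of degree at most $r$. Projecting $f$ onto $\mathcal H_r$ does not increase its norm, and changes its values on $\BB$ by at most $\|f\|/\sqrt{(r+1)!}$. This is at most $\eps\|f\|/\kappa$ for some $r=O(\log(\kappa/\eps))$.

Sample as in Corollary~\ref{cor:sample}, for queries with $f\in\mathcal H_r$. The VC dimension is $O(r^d)$, so the sample has the stated size. The sampled weights sum to at most $2$. Passing from $\mathcal H_r$ to $\mathcal H$ thus adds an error $O(\eps\|f\|/\kappa)=O(\eps G_u(\theta))$. Rescale $\eps$.

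\paragraph{Lower bound.}
Put $\ell=(\lambda n)^{-1/(d+2)}$. Choose $N+1$ locations in $\BB$ at pairwise distance at least $\ell$, with $N\asymp\ell^{-d}$. Place $\rho=\lfloor n/(2N)\rfloor$ positive points at each of the first $N$. Place the rest at the last location, exactly $\lceil1/\lambda\rceil$ of them negative. Then $\lambda\rho\ell^2\asymp1$.

Suppose a coreset misses $x_i$, one of the first $N$ locations. Consider the three queries whose loss on a positive point $x$ is $(e^{-|x-x_i|^2/2}-t)_+$, for $t=1$ and $t=1\pm\ell^2/4$. This loss vanishes at all other locations, the loss of the negative points is affine in $t$, and $F\lesssim1$. The second difference of the error is $\lambda\rho\ell^2/4\gtrsim1$. Hence $\eps\gtrsim1$, contrary to $\eps\le c$.\qed

\section{Extension to Streaming Settings}
For standard data with $n$ known, fix $\kappa=2\lambda n$. On a weighted block of points of one label, Algorithm~\ref{alg} preserves the total weight exactly. It also preserves
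\[
\sum_iu_i\big(\theta(x_i)_++|\nabla\theta|/\kappa\big)
\]
within a factor $1\pm\eps/2$ for every $\theta$. This expression is additive over blocks, so merge-and-reduce~\cite{hm} applies with accuracy $\eps/(2\log_22n)$ at each level.

In one pass this yields an $\eps$-coreset, while keeping
\[
(\lambda n)^{\frac{d-1}{d+1}}\,\eps^{-\frac{2d}{d+3}}\,\log^{O(1)}(n/\eps)
\]
weighted points between reductions. By Theorem~\ref{thm:lower}, neither exponent can be improved while this quantity is below $n$.

\end{document}
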